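# The price of damping: the exact worst-case rate of damped proximal coordinate descent on generic log-sum and ℓq least squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Damping makes proximal coordinate descent converge from every initial solution, however non-convex the regularizer is. We determine what this costs in speed, for least squares with a fixed absolute-value damping term and a positive proximal weight. Suppose that there are $p\ge2$ features and $n\ge p$ samples, and that the regularizer is the log-sum penalty or $\ell_q$ with $0<q<1$. We construct an open set of data sets, each having an initial solution from which the distance to the limit after $k$ iterations is of order $k^{-1/\lfloor p/2\rfloor}$. The exponent is exact: for almost all data, no run is slower. Without damping, every run converges linearly for almost all data. We also prove that on arbitrary data the damped iteration has some power rate, and that it converges linearly for $\ell_0$, capped-$\ell_1$, MCP and SCAD.

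*Keywords:* Non-convex regularization, Coordinate descent, Lower bound, Łojasiewicz inequality

## 1. Introduction

Coordinate descent is a standard way to fit sparse models with non-convex regularizers. Pan, Lin, Hou and Zhang [14] asked for an algorithm with three properties:

1. It accepts general regularizers, including discontinuous ones.
2. Its iterates converge from any initial solution, so that the trained model eventually settles.
3. It reaches a given stationarity tolerance in time linear in the data size.

They proposed Damping Proximal Coordinate Descent (DPCD) for this purpose. Their Theorem 1 quantifies the third property but attaches no rate to the second. In this paper, we ask how fast the model can be guaranteed to settle.

We consider regularized least squares,

$$\min_{\theta\in\mathbb R^p}\ \mathcal F(\theta)=\frac1{2n}\|X\theta-y\|^2+\sum_{i=1}^p\varphi(\theta_i),\qquad \varphi(t)=r(|t|),\tag{1}$$

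with data $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$.

**Assumption 1.** The function $\varphi:\mathbb R\to[0,\infty)$ is lower semicontinuous. Finitely many *knots* divide $\mathbb R$ into open intervals on which $\varphi$ is analytic. At each finite endpoint of such an interval, either the restriction of $\varphi$ extends analytically across the endpoint, or $|\varphi'|\to\infty$.

This covers the piecewise quadratic regularizers $\ell_0$, capped-$\ell_1$, MCP and SCAD. It also covers the log-sum penalty (LSP) $r(t)=\lambda\log(1+t/\gamma)$ and the $\ell_q$ penalty $r(t)=\lambda t^q$, where $\lambda,\gamma>0$ and $0<q<1$.

The iteration that we study minimizes $\mathcal F$ along each coordinate in turn, charging $\frac\psi2d^2+\tau|d|$ for a move $d$. Here $\psi>0$ is the proximal weight and $\tau>0$ is the damping weight. The part of [14] available to us ends before the formula for its damping term. We use the absolute value because it gives both guarantees announced there, as Section 2 shows. Our results concern this iteration, which is defined in Eq. (2).

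For undamped coordinate descent, convergence was studied in [6,12] under coordinatewise convexity and in [16] for $\ell_q$. The Kurdyka–Łojasiewicz (KL) method gives convergence and rates more generally [3,4], including linear rates for MCP and SCAD [9,11]. Moreover, a generic linear perturbation makes the critical points of a semialgebraic problem nondegenerate [7]. Sublinear convergence of undamped methods is therefore confined to exceptional data.

These arguments do not transfer to the damped iteration. Its limit need not be stationary. Also, a coordinate whose partial derivative is below the damping threshold may stay still, so the step length does not control the gradient.

Absolute-value damping is known elsewhere as dry friction. Adly and Attouch [1] proved finite length for inertial methods with dry friction, and finite termination when the limiting gradient lies strictly inside the friction threshold. See [13] for recent extensions. A run of our iteration that never stops ends exactly on the threshold. We know of no earlier sharp rate for this case in non-convex regression.

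Below, $\theta^*$ is the limit of the run $\theta^{(k)}$, and "almost all" refers to Lebesgue measure. Constants may depend on the data and the run.

**Theorem 1.** *Let Assumption 1 hold, let $n\ge p\ge2$ and $\psi,\tau>0$, and put $m=\lfloor p/2\rfloor$.*

*(a) Let $r$ be LSP or $\ell_q$. There is a non-empty open set of data $(X,y)$, each of which has an initial solution whose run is unique and satisfies*
$$k^{1/m}\,\|\theta^{(k)}-\theta^*\|\to c\in(0,\infty).$$
*The same holds for every concave $r$ that is not piecewise quadratic, provided $\psi$ exceeds a constant depending only on $r$.*

*(b) For almost all data, every run satisfies $\|\theta^{(k)}-\theta^*\|=O(k^{-1/m})$.*

*(c) If the damping is removed ($\tau=0$), then for almost all data every run converges linearly.*

Part (c) is a standard kind of result, included for comparison. Together with (a), it shows that damping destroys linear convergence on a set of data of positive measure. Small perturbations of the features and labels do not repair this. With 100 features, halving the distance to the limit along a slow run eventually requires multiplying the iteration count by about $2^{50}$.

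The reason is that damping can freeze half of the coordinates. Their values then act as free parameters, which can place the other half at a degenerate point of high order.

The second theorem shows that (a) must exclude piecewise quadratic regularizers, and that even exceptional data have a power rate.

**Theorem 2.** *Let Assumption 1 hold and let $\psi,\tau>0$. For all $n,p$, all data and every run, there is $\alpha>0$ with $\|\theta^{(k)}-\theta^*\|=O(k^{-\alpha})$. If $r$ is piecewise quadratic, every run converges linearly.*

Section 2 defines the algorithm. Section 3 proves the upper bounds, and Section 4 constructs the slow examples.

## 2. Algorithm

Write $A=X^TX/n$ and $b=X^Ty/n$, so that the loss has gradient $A\theta-b$. Iteration $k$ chooses, for $i=1,\dots,p$,

$$\theta_i^{(k)}\in\arg\min_t\ \mathcal F\big(\theta^{(k)}_{<i},t,\theta^{(k-1)}_{>i}\big)+\frac\psi2\big(t-\theta_i^{(k-1)}\big)^2+\tau\big|t-\theta_i^{(k-1)}\big|.\tag{2}$$

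Equivalently, the loss is replaced by its quadratic model with curvature $A_{ii}+\psi$. A *run* is any sequence satisfying Eq. (2), with ties broken arbitrarily.

Let $d^{(k)}=\theta^{(k)}-\theta^{(k-1)}$. Comparing each update with staying still gives

$$\mathcal F(\theta^{(k-1)})-\mathcal F(\theta^{(k)})\ge\tau\|d^{(k)}\|_1+\frac\psi2\|d^{(k)}\|^2.\tag{3}$$

If $\theta^{(k)}_i$ is not a knot, then

$$\partial_i\mathcal F\big(\theta^{(k)}_{\le i},\theta^{(k-1)}_{>i}\big)+\psi d_i^{(k)}+\tau s=0\tag{4}$$

for some $s\in[-1,1]$, with $s=\operatorname{sign}d_i^{(k)}$ when $d_i^{(k)}\neq0$. Hence, with $C_0=\psi+\max_{i,j}|A_{ij}|$,

$$|\partial_i\mathcal F(\theta^{(k)})|\le\tau+C_0\|d^{(k)}\|_1.\tag{5}$$

By Eq. (3), a damped run has length at most $\mathcal F(\theta^{(0)})/\tau$, so it converges. For differentiable $\varphi$ and $\tau=\epsilon/2$, Eq. (5) gives $\|\nabla\mathcal F\|_\infty<\epsilon$ within $O(\epsilon^{-2})$ iterations. These are the two guarantees in Theorem 1 of [14].

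When $n\ge p$, almost every $X$ has full column rank. On such data, $(X,y)\mapsto(A,b)$ is a submersion onto the pairs with $A\succ0$. Preimages of null sets are null, and preimages of non-empty open sets are non-empty and open. We may therefore prove Theorem 1 in terms of $(A,b)$.

## 3. Convergence analysis

Besides Sard's theorem, we use the following facts [5,8].

- The zero set of an analytic map is a countable union of analytic submanifolds.
- Sets defined by finitely many analytic inequalities on compact boxes, with Boolean operations and quantifiers over such boxes, are subanalytic.
- *Curve selection.* Every point in the closure of a subanalytic set is the starting point of an analytic arc that lies in the set for small $t>0$.

We also use the implication

$$0<s_k\to0,\quad s_{k-1}-s_k\ge c\,s_k^{1+\beta}\quad\Longrightarrow\quad s_k=O(k^{-1/\beta}),\tag{6}$$

where $c,\beta>0$. It holds because $s_k^{-\beta}-s_{k-1}^{-\beta}\ge c\beta/2$ for large $k$.

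A *branch* of $\varphi$ is its restriction to one interval of Assumption 1, extended slightly across each endpoint where this is possible. There are finitely many branches.

### 3.1. The last phase of a run

Fix a damped run, and let $I$ be the set of coordinates that move infinitely often. We assume $I\ne\emptyset$, since otherwise the run is eventually constant.

**Lemma 1.** *For each $l\in I$, the sequence $\theta^{(k)}_l$ eventually stays on one side of $\theta^*_l$ and approaches it monotonically, in a direction $\sigma_l\in\{\pm1\}$. On that side, and at $\theta^*_l$, the function $\varphi$ agrees locally with a branch $\varphi_l$. Moreover,*

$$(A\theta^*-b)_l+\varphi_l'(\theta_l^*)=-\tau\sigma_l\qquad(l\in I).\tag{7}$$

**Proof.** Consider an open side of $\theta_l^*$ that is visited infinitely often. By Eq. (4), $\varphi'$ is bounded along these visits, so the branch on this side extends across $\theta_l^*$. Comparing the minimizer in Eq. (2) with the candidate $\theta^*_l$ gives $\varphi(\theta_l^{(k)})\le\varphi(\theta_l^*)+o(1)$. By lower semicontinuity, the branch equals $\varphi$ at $\theta_l^*$.

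Infinitely many non-zero moves land on this side. Passing to the limit in Eq. (4) shows that all late ones have the same direction $\sigma_l$, and that Eq. (7) holds for this direction.

Suppose that this direction points toward $\theta_l^*$. Then every late move that lands on this side also starts there. Since the side is visited infinitely often, the sequence eventually stays on it, and the lemma follows.

Otherwise, the direction points away from $\theta_l^*$ on every side that is visited infinitely often. By Eq. (7), a late move from $t_0$ to $t_1\ne t_0$ then changes $\mathcal F$ by
$$\tau\big(|t_0-\theta_l^*|-|t_1-\theta_l^*|\big)+o(|t_1-t_0|).$$
This change is at most $-\tau|t_1-t_0|$. So every late move increases the distance to $\theta_l^*$, contradicting convergence. ∎

For $\delta\in\mathbb R^I$ near zero, define

$$B(\delta)=\frac12\delta^TA_{II}\delta+\sum_{l\in I}\big[\varphi_l(\theta_l^*+\delta_l)-\varphi_l(\theta_l^*)-\varphi_l'(\theta_l^*)\delta_l\big].\tag{8}$$

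Change signs by $\delta_l=-\sigma_le_l$, and put $G(e)=B(\delta)$ and $g=\nabla G$. Let $g^+$ be the coordinatewise positive part of $g$.

Set $e^{(k)}_l=|\theta_l^{(k)}-\theta_l^*|$ and $G_k=G(e^{(k)})$. For large $k$, Lemma 1 gives
$$G_k=\mathcal F(\theta^{(k)})-\mathcal F(\theta^*)-\tau\|e^{(k)}\|_1,\qquad g_l(e^{(k)})=-\sigma_l\partial_l\mathcal F(\theta^{(k)})-\tau.$$
Monotonicity and Eqs. (3) and (5) now give

$$\|e^{(k-1)}\|_1-\|e^{(k)}\|_1=\|d^{(k)}\|_1\ge\frac{\|g^+(e^{(k)})\|_\infty}{C_0},\qquad G_{k-1}-G_k\ge\frac\psi2\|d^{(k)}\|^2.\tag{9}$$

Since $G_k\to0$ and the run never stops, $G_k>0$. Thus, for every $\eta>0$, the run eventually lies in
$$\Omega_\eta=\{e\in[0,\eta]^I:\ G(e)\ge0\}.$$

### 3.2. One-sided Łojasiewicz inequalities

Eq. (9) controls only the positive part of the gradient. We show that this is enough on $\Omega_\eta$.

**Lemma 2.** *There are $C,\eta>0$ such that $e_l|g_l(e)|\le C\|e\|_1\|g^+(e)\|_\infty$ for all $e\in\Omega_\eta$ and $l\in I$.*

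**Proof.** Suppose not. For some $l$, curve selection gives an analytic arc $(e(t),s(t))$ starting at $(0,0)$ such that, for small $t>0$,
$$e\ge0,\qquad G(e)\ge0,\qquad \|e\|_1\|g^+\|_\infty<s\,e_l|g_l|.$$
An analytic function that vanishes at $0$ and is non-negative for $t>0$ is non-decreasing for small $t>0$. Hence all $e_j'\ge0$, and $\sum_jg_je_j'\ge0$. It follows that
$$|g_l|e_l'\le\|g^+\|_\infty\sum_je_j'.$$
Each $te_j'(t)$ is comparable to $e_j(t)$. Therefore $e_l|g_l|=O(\|e\|_1\|g^+\|_\infty)$ along the arc, contradicting $s(t)\to0$. ∎

The next proof follows the usual device of minimizing the gradient over level sets [10].

**Lemma 3.** *There are $c>0$ and $\vartheta\in(\frac12,1)$ such that $\|g^+(e)\|_\infty\ge c\,G(e)^\vartheta$ for all $e\in\Omega_\eta$ near zero.*

**Proof.** Since $G_k>0$, the function $G$ takes every small positive value on the compact set $\Omega_\eta$. Let $Y$ be the set of points that minimize $\|g^+\|_\infty$ on some positive level set of $G$ in $\Omega_\eta$. This set is subanalytic, and its closure contains a point $e^0$ with $G(e^0)=0$. Take an analytic arc $e(t)$ in $Y$ starting at $e^0$.

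If $e^0_l=0$, then $e_l'\ge0$ for small $t$, so $g_le_l'\le\|g^+\|_\infty e_l'$. If $e^0_l>0$, Lemma 2 gives $|g_l|=O(\|g^+\|_\infty)$. Thus
$$\frac{d}{dt}G(e(t))\le C'\|g^+(e(t))\|_\infty.$$
If $G(e(t))$ vanishes to order $N$, this gives $\|g^+\|_\infty\ge c\,G^{1-1/N}$ on the arc. By the definition of $Y$, the inequality holds on all low positive level sets. Finally, enlarge the exponent if it is at most $\frac12$. ∎

**Lemma 4.** *For every symmetric matrix $K$, there is $C$ such that $e^TKe\le C\|(Ke)^+\|_\infty^2$ for all $e\ge0$.*

**Proof.** Let $P=\{l:(Ke)_l>0\}$. Then $e$ belongs to the polyhedral cone
$$\{v\ge0:\ (Kv)_P\ge0,\ (Kv)_{P^c}\le0\}.$$
Fix finitely many generators for each of these finitely many cones, and write $e$ as a non-negative combination of generators.

Split this combination as $e=u+w$, where $u$ collects the generators with $(Kv)_P=0$. Then $u,w\ge0$ and $Ku\le0$. Every generator in $w$ has $\sum_{l\in P}(Kv)_l>0$, so $\|w\|\le C'\|(Ke)^+\|_\infty$. The lemma follows from
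$$e^TKe=(u+2w)^TKu+w^TKw\le w^TKw.\qquad∎$$

**Proof of Theorem 2.** Lemma 3 and Eq. (9) give $G_{k-1}-G_k\ge c\,G_k^{2\vartheta}$. By Eq. (6), $G_k=O(k^{-1-2\alpha})$, where $1+2\alpha=1/(2\vartheta-1)>1$. The Cauchy–Schwarz inequality gives
$$\sum_{k<j\le2k}\|d^{(j)}\|\le\sqrt{2kG_k/\psi}=O(k^{-\alpha}).$$
Summing over dyadic blocks proves the first claim.

If $r$ is piecewise quadratic, then $G$ is a quadratic form. Lemma 4 and Eq. (9) give $G_k\le C(G_{k-1}-G_k)$. Hence $G_k$ decays geometrically, and so does $\|d^{(k)}\|\le\sqrt{2G_{k-1}/\psi}$. ∎

### 3.3. The rate for generic data

The next lemma limits the degeneracy of all possible limit points at once.

**Lemma 5.** *For almost all $(A,b)$, the following holds for every choice of $I\neq\emptyset$, signs, branches and $\theta^*$ satisfying Eq. (7). There is $c>0$ such that, for all small $\delta$,*
$$\max_{l\in I}|\delta_l\,\partial_lB(\delta)|\ge c\|\delta\|^{m+2}.$$

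**Proof.** The *order* of a power series is the lowest exponent with a non-zero coefficient.

*Step 1: reduction to countably many analytic sets.* If the inequality fails, curve selection gives an analytic arc $\delta(t)$ of some order $\nu\ge1$ such that
$$\delta_l(t)\,\partial_lB(\delta(t))=O(t^N)\quad(l\in I),\qquad N=(m+2)\nu+1.$$
Truncate the arc modulo $t^N$, and remove from $I$ the coordinates that become zero. Then each $\delta_l$ is a polynomial of degree less than $N$ and of some order $a_l$, with $\min_l a_l=\nu$, and

$$\partial_lB(\delta(t))=O(t^{N-a_l})\qquad(l\in I).\tag{10}$$

There are countably many choices of $I$, signs, branches and orders $a_l$. Fix one. Let $Z$ be the set of $(A,b,\theta^*,\delta)$ satisfying Eqs. (7) and (10), where $\delta$ is represented by its coefficients. This is the zero set of an analytic map on an open subset of a Euclidean space. It suffices to show that its projection to $(A,b)$ is null.

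Suppose not. By Sard's theorem, the projection has surjective differential at some point of a submanifold contained in $Z$. At that point, every direction $(\dot A,\dot b)$ lifts to a tangent vector $(\dot A,\dot b,\dot\theta,\dot\delta)$.

*Step 2: differentiation.* At this point, put $H=A_{II}+\operatorname{diag}(\varphi_l''(\theta_l^*))$ and
$$h_l(t)=\varphi_l'(\theta_l^*+\delta_l(t))-\varphi_l'(\theta_l^*)-\varphi_l''(\theta_l^*)\delta_l(t).$$
Then $h_l=O(t^{2a_l})$ and $\nabla B(\delta)=H\delta+h$.

Everywhere on $Z$, Eq. (10) gives $\frac d{dt}B(\delta(t))=O(t^{N-1})$, so $B(\delta(t))=O(t^N)$. Differentiate these vanishing Taylor coefficients along a tangent vector. The contribution $\sum_l\dot\delta_l\,\partial_lB$ is $O(t^N)$, because $\dot\delta_l=O(t^{a_l})$. By Eq. (8), what remains is

$$\frac12\delta^T\dot A_{II}\delta+\sum_{l\in I}\dot\theta_lh_l\equiv0\pmod{t^N}.\tag{11}$$

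Differentiating Eq. (7) gives

$$(\dot A\theta^*-\dot b)_I+H\dot\theta_I+A_{II^c}\dot\theta_{I^c}=0.\tag{12}$$

In $\mathbb R[t]/(t^N)$, let $E$ be the span of the $\delta_l$ and let $U$ be the span of the $h_l$. Since $\dot A$ is an arbitrary symmetric matrix, Eq. (11) shows that *the product of any two elements of $E$ belongs to $U$.*

*Step 3: $\dim U\le m$.* Let $V=\{u\in\mathbb R^I:\sum_l u_lh_l\equiv0\}$. Take $\dot A=0$ and let $\dot b$ vary. By Eq. (11), $\dot\theta_I\in V$. By Eq. (12),
$$\mathbb R^I=HV+\operatorname{range}A_{II^c}.$$
Thus $\dim U=|I|-\dim V\le p-|I|$. Also $\dim U\le|I|$. Hence $\dim U\le m$.

*Step 4: $\dim U\ge m+1$.* Put $j_0=\lceil(m+2)/2\rceil$. Since $m\ge1$, we have $3j_0/2\le m+2$. We show by induction that $E$ contains an element of order $j\nu$ for each $1\le j\le j_0$. The case $j=1$ holds by the definition of $\nu$.

For $j\ge2$, multiply elements of $E$ of orders $\nu$ and $(j-1)\nu$. The product has order $j\nu$ and equals some $\sum_l u_lh_l$. Delete the terms with $2a_l>j\nu$, which have higher order. In each remaining term, substitute $h_l=\partial_lB-(H\delta)_l$. By Eq. (10), the order of $\partial_lB$ is at least
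$$N-j\nu/2>j\nu.$$
So the remaining sum $-\sum u_l(H\delta)_l$ has order $j\nu$, and it belongs to $E$. This completes the induction.

Pairwise products now give elements of $U$ of orders $2\nu,3\nu,\dots,(m+2)\nu$. These orders are distinct and less than $N$, so the $m+1$ elements are linearly independent. This contradicts Step 3. ∎

**Proof of Theorem 1(b).** We have $e_lg_l=\delta_l\,\partial_lB$. Lemmas 2 and 5 therefore give $\|g^+(e^{(k)})\|_\infty\ge c\|e^{(k)}\|_1^{m+1}$ for large $k$. Use the first relation in Eq. (9), and apply Eq. (6) with $s_k=\|e^{(k)}\|_1$ and $\beta=m$. ∎

### 3.4. The undamped iteration

**Proof of Theorem 1(c).** Fix $A\succ0$. Choose a set $J$ of coordinates, assign an interval of Assumption 1 to each of them, and fix the other coordinates at knots. There are finitely many such choices. For almost all $b$, the following hold for every choice:

1. Every solution of $\nabla_J\mathcal F=0$ has a nonsingular Hessian in the variables $J$, by Sard's theorem. In particular, there are countably many solutions.
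2. At no solution, and for no $j\notin J$, does $(b-A\theta)_j$ equal a finite one-sided limit of $\varphi'$ at $\theta_j$. Indeed, the solutions depend only on $b_J$, and they exclude countably many values of $b_j$.

Now let $\tau=0$. Since $\mathcal F$ is coercive, Eq. (3) shows that the run is bounded and that $d^{(k)}\to0$. Its set of limit points is therefore connected. By Eq. (5) and item 1, this set is also countable. Hence the run converges to some $\theta^*$.

Let $J$ consist of the coordinates of $\theta^*$ that are not knots. By Eq. (5) and item 2, the other coordinates are eventually constant. Item 1 and Eqs. (3) and (5) then give
$$0\le\mathcal F(\theta^{(k)})-\mathcal F(\theta^*)\le C\|\nabla_J\mathcal F(\theta^{(k)})\|^2\le C'\big[\mathcal F(\theta^{(k-1)})-\mathcal F(\theta^{(k)})\big].$$
So the objective gaps decay geometrically. By Eq. (3), the steps do too. ∎

## 4. Slowly converging examples

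We now prove Theorem 1(a). The first $m$ coordinates will approach a point where the gradient varies only to order $m+1$ along a curve. In singularity theory this is a point of type $A_{m+1}$, and its stability under a versal unfolding is classical [2]. We must realize it with a separable regularizer and a positive definite Gram matrix, and then make Eq. (2) converge to it.

### 4.1. The base point

We use a non-knot $\xi>0$ with
$$\mu:=-\varphi''(\xi)>0,\qquad \kappa:=\varphi'''(\xi)/2\ne0,$$
such that

$$\Psi(t):=\varphi(t)-\varphi(\xi)-\varphi'(\xi)(t-\xi)+\frac{\mu+\psi}2(t-\xi)^2>0\qquad(t\ne\xi).\tag{13}$$

For LSP and $\ell_q$, and any $\psi>0$, every large $\xi$ works. Indeed, $\varphi''>-\psi$ on $[\xi/2,\infty)$, which proves Eq. (13) there. For $t<\xi/2$, we have $\Psi(t)\ge\psi\xi^2/8-\varphi(\xi)>0$.

If $r$ is concave and not piecewise quadratic, analyticity provides a point with $\mu>0$ and $\kappa\ne0$. Since $\varphi\ge0$ and $\varphi$ is smooth near $\xi$, Eq. (13) holds for all large $\psi$.

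The function $\Psi$ is lower semicontinuous, grows quadratically, and has the unique minimizer $\xi$, with $\Psi''(\xi)=\psi$. After adding a quadratic polynomial with small coefficients, all minimizers stay in a neighborhood of $\xi$ on which the function is strictly convex. We obtain the following property.

**(P)** *If $\alpha$ is close to $\mu$, and $\varphi(t)+\frac{\alpha+\psi}2t^2-ct$ has a critical point close to $\xi$, then that point is its unique global minimizer, and the second derivative there is positive.*

### 4.2. A persistent degenerate point

For a symmetric $m\times m$ matrix $S$ and a small real $\varepsilon$, define
$$\Phi_l(w)=(Sw)_l+\frac{\varphi'(\xi+\varepsilon w_l)-\varphi'(\xi)+\mu\varepsilon w_l}{\kappa\varepsilon^2},\qquad l=1,\dots,m.$$
The map $\Phi$ is a gradient in $w$. It extends analytically to $\varepsilon=0$, where $\Phi_l(w)=(Sw)_l+w_l^2$. Let $\mathbf u_m$ denote the last unit vector of $\mathbb R^m$.

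**Lemma 6.** *There is a symmetric matrix $S_0$ such that, for all $(\varepsilon,S)$ near $(0,S_0)$, some analytic curve $w(t)$ satisfies $w_m(t)=w_m(0)+t$ and*
$$\Phi(w(t))-\Phi(w(0))=\big(\Gamma t^{m+1}+O(t^{m+2})\big)\mathbf u_m,\qquad \Gamma\ne0.$$
*All entries of $w'(0)$ are non-zero, and the leading $(m-1)\times(m-1)$ block of $D\Phi(w(0))$ is invertible. The quantities $w(0)$, $w'(0)$ and $\Gamma$ depend continuously on $(\varepsilon,S)$.*

**Proof.** *The case $\varepsilon=0$, $S=S_0$.* For $m=1$, take $S_0=0$ and $w(t)=t$. For $m\ge2$, let $\beta_1,\dots,\beta_{m-1}$ solve the Vandermonde system

$$\sum_{l<m}\beta_l\,l^2=-8,\qquad\sum_{l<m}\beta_l\,l^j=0\quad(3\le j\le m).\tag{14}$$

No $\beta_l$ is zero, since otherwise the $m-2$ homogeneous equations would force all the others to vanish. Likewise $\sum_l\beta_ll^{m+1}\ne0$, since otherwise there would be $m-1$ independent homogeneous equations.

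Let $c_l$ be the real cube root of $\beta_l/l$. Define the symmetric matrix $S_0$ by
$$(S_0)_{ll}=2c_l,\qquad(S_0)_{lm}=-l\,c_l^2\quad(l<m),\qquad(S_0)_{mm}=\frac12\sum_{l<m}l\beta_l,$$
with all other entries zero. Put
$$w_m(t)=t,\qquad w_l(t)=c_l\big(\sqrt{1+lt}-1\big)\quad(l<m).$$
For $l<m$, we have $\Phi_l=w_l^2+2c_lw_l-l\,c_l^2t=0$. The last component is
$$\Phi_m=t^2-\sum_{j\ge2}\binom{1/2}{j}\Big(\sum_{l<m}\beta_l\,l^j\Big)t^j.$$
By Eq. (14), it has order exactly $m+1$. Also $w_l'(0)=lc_l/2\ne0$, and the leading block of $D\Phi(0)$ is $\operatorname{diag}(2c_l)$.

*Nearby parameters.* By the implicit function theorem, the equations $w_m=t$ and $\Phi_l(w)=z_l$ for $l<m$ have a local solution $W(t,z)$, which is also analytic in $(\varepsilon,S)$. Put $f(t,z)=\Phi_m(W(t,z))$.

Write $\Phi=\nabla Q$. The function $Q(W)-\sum_{l<m}z_lW_l$ has derivative $f$ in $t$ and derivative $-W_l$ in $z_l$. Hence $\partial_{z_l}f=-\partial_tW_l$.

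Consider the $m$ equations
$$\partial_t^jf(t,z)=0\qquad(j=1,\dots,m)$$
in the $m$ unknowns $(t,z)$. For $(\varepsilon,S)=(0,S_0)$, they hold at the origin. There, the $t$-column of their Jacobian is non-zero exactly in row $m$. The $z$-columns in rows $j<m$ have entries
$$-(j+1)!\binom{1/2}{j+1}c_l\,l^{j+1},$$
which form an invertible scaled Vandermonde matrix. The Jacobian is therefore invertible.

So nearby parameters have a solution $(t_*,z_*)$ that depends continuously on them. Take $w(t)=W(t_*+t,z_*)$. The non-vanishing conditions persist by continuity. ∎

### 4.3. The open set of data

Let $I=\{1,\dots,m\}$. Fix a small $\varepsilon\neq0$, with its sign chosen so that $\varepsilon\kappa\Gamma>0$. Define
$$A^0=\begin{pmatrix}\mu\,\mathrm{Id}+\varepsilon\kappa S_0&\varepsilon D\\ \varepsilon D^T&\mu\,\mathrm{Id}\end{pmatrix}\succ0,\qquad D=(\mathrm{Id}_m\ \ 0)\in\mathbb R^{m\times(p-m)}.$$

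For $A$ near $A^0$, apply Lemma 6 with $S=(A_{II}-\mu\,\mathrm{Id})/(\varepsilon\kappa)$, and set
$$\theta_l^*=\xi+\varepsilon w_l(0)\quad(l\in I),\qquad\delta(t)=\varepsilon\big(w(t)-w(0)\big),\qquad v=\delta'(0).$$
The signs $\sigma_l=-\operatorname{sign}v_l$ are constant for $A$ near $A^0$. The function $B$ of Eq. (8) satisfies

$$\nabla B(\delta(t))=\kappa\varepsilon^2\big(\Gamma t^{m+1}+O(t^{m+2})\big)\mathbf u_m.\tag{15}$$

Its Hessian $H=\nabla^2B(0)$ has an invertible leading block, and its kernel is spanned by $v$.

At $A=A^0$, set $\theta_j^*=\xi$ for $j>m$. Choose $b^0$ so that $\partial_l\mathcal F(\theta^*)=-\tau\sigma_l$ for $l\le m$ and $\partial_j\mathcal F(\theta^*)=0$ for $j>m$.

For $(A,b)$ near $(A^0,b^0)$, the block of $A$ with rows $1,\dots,m$ and columns $m+1,\dots,2m$ is invertible. We can therefore adjust $\theta^*_{m+1},\dots,\theta^*_{2m}$ continuously so that the first $m$ equations still hold. On a whole neighborhood of $(A^0,b^0)$, this gives

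$$\partial_l\mathcal F(\theta^*)=-\tau\sigma_l\quad(l\le m),\qquad|\partial_j\mathcal F(\theta^*)|<\tau\quad(j>m).\tag{16}$$

We take $\varepsilon$, and then the neighborhood, small enough for (P) to apply to every $A_{ii}$ and to all points near every $\theta_i^*$. This neighborhood is the required open set. Fix any $(A,b)$ in it.

### 4.4. The slow run

*An auxiliary iteration.* Freeze the coordinates $j>m$ at $\theta_j^*$, and replace $\tau|d|$ by $\tau\sigma_ld$ for $l\le m$. In the variable $\zeta=\theta_I-\theta_I^*$, one iteration $\zeta^+=T(\zeta)$ is defined locally by

$$\partial_lB(\zeta^+_{\le l},\zeta_{>l})+\psi(\zeta_l^+-\zeta_l)=0\qquad(l=1,\dots,m).\tag{17}$$

By (P), $H_{ll}+\psi>0$. So $T$ is analytic near its fixed point $0$.

Let $M$ be $\psi\,\mathrm{Id}$ plus the lower triangular part of $H$, including the diagonal. Then $DT(0)=M^{-1}(M-H)$. Both $M$ and $M-H$ are triangular with positive diagonal, so $DT(0)$ is invertible. Moreover,
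$$M+M^T-H=2\psi\,\mathrm{Id}+\operatorname{diag}(H_{ll})\succ0.$$
In particular, $v^TMv>0$.

For a complex vector $z$, put $z^+=DT(0)z$ and $d=z^+-z$. Since $Md=-Hz$,
$$\bar z^THz-\overline{z^+}^{\,T}Hz^+=\bar d^{\,T}(M+M^T-H)d.$$
For an eigenvector whose eigenvalue has modulus one, the left side is zero. So that eigenvalue is $1$, and the eigenvector is a multiple of $v$. There is no Jordan block, because $Hz=-Mv$ would imply $v^TMv=0$.

We apply the center manifold theorem [15, Theorem III.7]. At a fixed point, a smooth local diffeomorphism has a locally invariant $C^1$ manifold tangent to the generalized eigenspace of the eigenvalues of modulus one. Here this manifold is a curve $\zeta(t)$, which we parametrize by $\zeta_m(t)=\varepsilon t$. Then $\zeta'(0)=v$ and $T(\zeta(t))=\zeta(t^+)$ for some $t^+$.

*The speed on the curve.* Put $\Delta=t^+-t$. As $t\to0$, Eq. (17) gives

$$\zeta(t^+)-\zeta(t)=\Delta\,(v+o(1)),\qquad\nabla B(\zeta(t))=-\Delta\,(Mv+o(1)).\tag{18}$$

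The points $\zeta(t)$ and $\delta(t)$ have the same last coordinate. By Eqs. (15) and (18), the first $m-1$ entries of $\nabla B$ at these points differ by $O(|\Delta|)$. Since the leading block of $H$ is invertible, $\zeta(t)-\delta(t)=O(|\Delta|)$. As $Hv=0$, it follows that
$$v^T\nabla B(\zeta(t))=v^T\nabla B(\delta(t))+o(|\Delta|).$$
Substituting Eqs. (15) and (18), and using $v_m=\varepsilon$, we obtain
$$t^+=t-(c_1+o(1))\,t^{m+1},\qquad c_1=\frac{\kappa\varepsilon^3\Gamma}{v^TMv}>0.$$

Start at a small $t_0>0$. Then $t_k$ decreases to zero, and $t_k^{-m}-t_{k-1}^{-m}\to mc_1$. Therefore

$$\|\zeta(t_k)\|\sim\|v\|\,(mc_1k)^{-1/m}.\tag{19}$$

*The auxiliary orbit is the damped run.* For $t_0$ small, all intermediate points of all iterations are as close to $\theta^*$ as we wish. We check that each update is the unique global minimizer in Eq. (2).

Let $l\le m$. Replacing $\tau|d|$ by $\tau\sigma_ld$ gives a lower bound for the scalar objective. By Eq. (17) and (P), the auxiliary update is the unique minimizer of this lower bound. By Eq. (18), the move has sign $-\operatorname{sign}v_l=\sigma_l$, so the lower bound is attained there.

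Let $j>m$. By Eq. (16), the number $s=-\partial_j\mathcal F/\tau$ at the current point lies in $(-1,1)$. Replacing $\tau|d|$ by $\tau sd$ again gives a lower bound. It is attained at $d=0$ and has a critical point there. By (P), staying still is the unique minimizer.

Thus the run from $\theta^{(0)}=\theta^*+(\zeta(t_0),0)$ is unique and satisfies Eq. (19). This proves Theorem 1(a). ∎

## 5. Conclusion

For least squares with absolute-value damping and a positive proximal weight, global convergence can be strengthened to linear convergence for $\ell_0$, capped-$\ell_1$, MCP and SCAD. For LSP and $\ell_q$ with $n\ge p\ge2$, the best rate valid for almost all data and all initial solutions is $k^{-1/\lfloor p/2\rfloor}$. The same rates describe the objective gap $\mathcal F(\theta^{(k)})-\mathcal F(\theta^*)$, which equals $\tau\|e^{(k)}\|_1+O(\|e^{(k)}\|^2)$.

The lower bound concerns the worst initial solution, as does the guarantee of global convergence. Our slow initial solutions depend on the data, and the columns of our examples are not standardized. We have not determined the rate from a random initial solution, or the exact generic exponent when $n<p$.
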